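# A sharp binomial bound for the Morse index of $C^{1,1}$ functions and the minimax optimality of random search

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work we prove a sharp bound for the distribution of every eigenvalue of the Hessian of a convex function on a cube. If $u$ is convex on $(-1,1)^n$ and $|\partial_i u|\le a\le 1$, then at a uniformly random point the number of eigenvalues of $\nabla^2u$ that are at least $1$ is stochastically dominated by a binomial variable with parameters $n$ and $a$. The first case of this bound is the Alexandrov–Bakelman–Pucci measure estimate. We then consider functions on $\mathbb R^n$ with bounded, $L$-Lipschitz gradient, with no bound on higher derivatives. For $0<\varepsilon<L$ we compute exactly the best worst-case probability that $T$ adaptive evaluations hit a point where the second Riemann derivative exceeds $-\varepsilon$ in all unit directions of a subspace of codimension $k$. Uniform sampling from large cubes approaches this value, and access to derivatives of all orders does not improve it.

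**Keywords:** $C^{1,1}$ functions, Riemann derivatives, Morse index, ABP estimate, quasiconvexity, oracle complexity

## 1 Introduction

Second order conditions for $C^{1,1}$ functions, those with a locally Lipschitz gradient, go back to [10]. La Torre and Rocca [14] characterized this class by bounded second differences and stated optimality conditions through Riemann derivatives. They proposed these conditions as a basis for algorithms, because only function values enter them. This suggests two questions. On how large a set does the second order necessary condition hold, up to a tolerance and up to $k$ exceptional directions? How many evaluations are needed to reach that set?

Both answers rest on an inequality for convex functions. Let $u$ be convex on $Q=(-1,1)^n$, with $|\partial_iu|\le a\le1$, and let $N(x)$ count the eigenvalues of $\nabla^2u(x)$ that are at least $1$. Theorem 2.1 gives, for $k=0,\dots,n$,

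$$\frac{|\{x\in Q: N(x)\le k\}|}{|Q|}\ \ge\ b_k(a):=\sum_{m=0}^k\binom nm a^m(1-a)^{n-m}. \tag{1}$$

One separable function gives equality for all $k$. Thus, although the eigenvalues and eigenvectors of a Hessian may vary together in a complicated way, independent eigenvalues are the worst case.

The two end cases are classical. For $k=0$, (1) is the Alexandrov–Bakelman–Pucci (ABP) estimate for a contact set [2], [11], and for $k=n-1$ it follows from the area formula. In between, these tools are not sharp. The ABP estimate on slices gives $(1-a)^{n-k}$, which loses a factor tending to $\binom nk$ as $a\to1$. The area formula on slices bounds the mean of $\binom Nm$ by $\binom nm a^m$, which does not even exclude $N\equiv\lfloor na\rfloor$. We know of no earlier sharp bound for $0<k<n-1$.

We obtain (1) from a family of quasiconvex functions on positive semidefinite matrices. Its first member is one of the examples of Šverák [18]. Faraco and Zhong [5] extended that example using Hessian equations, and Kuo and Trudinger [13] used such equations in maximum principles. We borrow from these works the comparison with functions whose Hessian lies in a Gårding cone. The new steps are to make the comparison after a Legendre transform and to use the sign of an inhomogeneous polynomial, given in Lemma 2.1.

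As for algorithms, the complexity of second order conditions is well understood in high dimension when the Hessian has a given Lipschitz constant [17], [1]. For $C^{1,1}$ functions, [7] and [15] give randomized methods for a relaxed condition of Goldstein type, which combines Hessians at nearby points, and [8] gives lower bounds for deterministic methods. For the analogous first order questions see [12]. In Section 3 we treat the pointwise condition and all randomized algorithms. For functions with bounded, $L$-Lipschitz gradient and tolerance $0<\varepsilon<L$, the minimax probability of success with $T$ evaluations is exactly

$$1-\Big(1-b_k\Big(\frac{L}{L+\varepsilon}\Big)\Big)^T .$$

The rest of this section collects the tools used in the proofs.

### 1.1 Riemann derivatives

Following [14], we set

$$\delta_2^df(x;h)=f(x+2hd)-2f(x+hd)+f(x),\qquad \underline f''_r(x;d)=\liminf_{h\to0}\frac{\delta_2^df(x;h)}{h^2}.$$

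We call $f$ twice differentiable at $x$ if it has a second order Taylor expansion there, with symmetric matrix $\nabla^2f(x)$. In that case $\underline f''_r(x;d)=\langle\nabla^2f(x)d,d\rangle$. A $C^{1,1}$ function is twice differentiable almost everywhere.

**Definition 1.1.** *For $\varepsilon>0$, the index $\operatorname{ind}_\varepsilon f(x)$ is the least codimension of a subspace $V$ such that $\underline f''_r(x;d)>-\varepsilon$ for every unit vector $d\in V$.*

Where $f$ is twice differentiable, this is the number of eigenvalues of $\nabla^2f(x)$ that are at most $-\varepsilon$. Our proofs involve only such points, so the results also hold for the upper Riemann derivative.

**Theorem 1.1.** [14, Corollary 2.1] *Let $f:\mathbb R^n\to\mathbb R$ be locally bounded. If there is $K$ such that $|f(x+h)-2f(x)+f(x-h)|\le K\|h\|^2$ for all $x,h\in\mathbb R^n$, then $f$ is of class $C^{1,1}$.*

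### 1.2 Convex functions and mollifiers

Let $\phi_\delta$ be the standard even mollifier supported in the ball of radius $\delta$. All matrices are symmetric, and $B\succeq0$ means that $B$ is positive semidefinite.

**Theorem 1.2.** [4, Chapter 6] *A convex function $v$ is twice differentiable almost everywhere. Its distributional Hessian is the sum of $\nabla^2v\,dx$ and a positive semidefinite singular measure.*

We also use two elementary facts. First, $\nabla^2(v*\phi_\delta)(x)\to\nabla^2v(x)$ wherever $v$ is twice differentiable. Second, if two functions are twice differentiable almost everywhere and agree on a measurable set, then their Hessians agree almost everywhere on that set, as one sees at its density points.

For a lattice $\Lambda$ and a matrix $B$, let $\mathcal P(B,\Lambda)$ be the set of continuous functions $w$ such that $w(y)-\frac12\langle By,y\rangle$ is $\Lambda$-periodic. The mean of a periodic function is denoted by $\operatorname{av}$. The next lemma is an instance of Perron's method (compare [9]).

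**Lemma 1.1.** *Let $\mathcal C$ be a closed convex set of matrices $\succeq-I$, stable under the addition of positive semidefinite matrices. Let $B\in\mathcal C$ and let $w\in\mathcal P(B,\Lambda)$ be smooth. Then there is a $C^{1,1}$ function $z\in\mathcal P(B,\Lambda)$ such that $z\le w$, $\nabla^2z\in\mathcal C$ a.e., and $\nabla^2z\in\partial\mathcal C$ a.e. on $\{z<w\}$.*

*Proof.* Call $z$ admissible if $z+\frac12\|y\|^2$ is convex and $\nabla^2z\in\mathcal C$ a.e. This property is local, and it is preserved by translations, by averages and by adding affine functions. It is preserved by finite maxima, because $\nabla^2\max(z_1,z_2)\succeq\nabla^2z_i$ a.e. on the set where $z_i$ realizes the maximum. By Theorem 1.2, a continuous $z$ is admissible if and only if $\nabla^2(z*\phi_\delta)\in\mathcal C$ everywhere for all $\delta$. Hence uniform limits also preserve admissibility.

Let $\mathcal A$ be the set of admissible functions in $\mathcal P(B,\Lambda)$ that lie below $w$. It contains $\frac12\langle By,y\rangle-c$ for large $c$. The periodic parts of its elements have a common lower bound on their distributional Hessians, so they have a common Lipschitz constant. Therefore $z=\sup\mathcal A$ is a uniform limit of finite maxima of elements of $\mathcal A$, and $z\in\mathcal A$.

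Choose $K$ with $\nabla^2w\preceq KI$. For each $h\in\mathbb R^n$ the function

$$y\mapsto\tfrac12\big(z(y+h)+z(y-h)-K\|h\|^2\big)$$

belongs to $\mathcal A$, and so it is at most $z$. Thus

$$-\|h\|^2\le z(y+h)-2z(y)+z(y-h)\le K\|h\|^2,$$

and $z$ is $C^{1,1}$ by Theorem 1.1.

Suppose that $z(y_0)<w(y_0)$, that $z$ is twice differentiable at $y_0$, and that $\nabla^2z(y_0)$ is interior to $\mathcal C$. Let $q$ be the second order Taylor polynomial of $z$ at $y_0$ minus $\eta\|y-y_0\|^2$, with $\eta>0$ so small that $\nabla^2q\in\mathcal C$. On a small closed ball about $y_0$ we have $z<w$, and $q<z$ except at $y_0$. For small $c>0$, the function $\max(z,q+c)$ is below $w$ on the ball and equals $z$ near its boundary. Making this modification periodically gives an element of $\mathcal A$ that exceeds $z$ at $y_0$, a contradiction. □

### 1.3 Gårding cones

Let $\sigma_m(\lambda)$ be the $m$-th elementary symmetric polynomial of $\lambda\in\mathbb R^n$, with $\sigma_0=1$. We write $\sigma_m(\lambda|i)$ when $\lambda_i$ is omitted, and $\sigma_m(B)$ when $\lambda$ is the list of eigenvalues of $B$. For $1\le j\le n$ put

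$$\Gamma_j=\{B:\ \sigma_1(B)\ge0,\dots,\sigma_j(B)\ge0\}.$$

**Theorem 1.3.** [6], [3], [19] *The set $\Gamma_j$ is a closed convex cone containing the positive semidefinite matrices, and $\sigma_j=0$ on its boundary. If $B\in\Gamma_j$ has eigenvalues $\lambda$, then $\sigma_{j-1}(\lambda|i)\ge0$ for all $i$.*

The following identity is classical.

**Lemma 1.2.** *If $z\in\mathcal P(B,\Lambda)$ is $C^{1,1}$, then $\operatorname{av}\sigma_m(\nabla^2z)=\sigma_m(B)$ for all $m$.*

*Proof.* For small $t$, the map $y\mapsto y+t\nabla z(y)$ induces a bi-Lipschitz homeomorphism from $\mathbb R^n/\Lambda$ onto $\mathbb R^n/(I+tB)\Lambda$. Hence $\operatorname{av}\det(I+t\nabla^2z)=\det(I+tB)$. Now compare the coefficients of $t^m$. □

## 2 The main results

**Definition 2.1.** *Let $A\succeq0$ have eigenvalues $\mu_1,\dots,\mu_n$. Let $\xi_1,\dots,\xi_n$ be independent variables with values in $\{0,1\}$ and $\mathbb P(\xi_i=1)=\min\{1,\mu_i\}$. We set*

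$$\beta_k(A)=\mathbb P(\xi_1+\dots+\xi_n\le k).$$

The function $\beta_k$ is continuous, takes values in $[0,1]$ and is nonincreasing in each eigenvalue. It vanishes when more than $k$ eigenvalues are at least $1$. For $0\le a\le1$ we have $\beta_k(aI)=b_k(a)$.

**Example 2.1.** *Let $a_i\ge0$ and consider on $Q$ the $C^{1,1}$ function*

$$u(x)=\frac12\sum_{i=1}^n\Big(x_i^2-\big[(|x_i|-a_i)^+\big]^2\Big).$$

*It is convex and $|\partial_iu|\le a_i$. Its Hessian is diagonal, with $i$-th entry $1$ if $|x_i|<a_i$ and $0$ if $|x_i|>a_i$. At a uniformly random point of $Q$, these entries are distributed as the variables $\xi_i$ associated with $\operatorname{diag}(a_1,\dots,a_n)$.*

The main theorem says that this example is extremal.

**Theorem 2.1.** *Let $u$ be convex on $Q=(-1,1)^n$, with $|\partial_iu|\le a_i$ a.e., and put $A=\operatorname{diag}(a_1,\dots,a_n)$. Let $N(x)$ be the number of eigenvalues of $\nabla^2u(x)$ that are at least $1$. Then, for $k=0,\dots,n$,*

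$$\frac{|\{N\le k\}|}{|Q|}\ \ge\ \frac1{|Q|}\int_Q\beta_k(\nabla^2u)\,dx\ \ge\ \beta_k(A). \tag{2}$$

*For the function of Example 2.1, both inequalities are equalities for every $k$.*

The case $k=n$ is trivial. For $k<n$ we put

$$j=n-k,\qquad \mathcal C=\{B\in\Gamma_j:\ I+B\succeq0\},\qquad \Sigma(B)=\sum_{m=j}^n\sigma_m(B).$$

By Theorem 1.3, the set $\mathcal C$ satisfies the hypotheses of Lemma 1.1. The proof depends on two properties of $\Sigma$.

**Lemma 2.1.**

*(i) If $B\in\partial\mathcal C$, then $\Sigma(B)\le0$.*

*(ii) If $B\in\mathcal C$ and $I+B$ is invertible, then*

$$\Sigma(B)\le\det(I+B)\,\beta_k\big((I+B)^{-1}\big),$$

*with equality when $B\succeq0$.*

*Proof.* For $\lambda\in(-1,\infty)^n$ let $r(\lambda)=\Sigma(\lambda)/\prod_l(1+\lambda_l)$. From

$$\Sigma(\lambda)=\sum_{m\ge j}\sigma_m(\lambda|i)+\lambda_i\sum_{m\ge j-1}\sigma_m(\lambda|i)$$

we get $(1+\lambda_i)\partial_i\Sigma-\Sigma=\sigma_{j-1}(\lambda|i)$, and therefore

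$$\partial_ir(\lambda)=\frac{\sigma_{j-1}(\lambda|i)}{(1+\lambda_i)\prod_l(1+\lambda_l)}. \tag{3}$$

Let $\lambda$ now be the list of eigenvalues of $B$.

i) If $\det(I+B)=0$, then $\Sigma(B)=-\sum_{m<j}\sigma_m(B)<0$. Otherwise all $\lambda_i>-1$ and $B\in\partial\Gamma_j$, so $\sigma_j(\lambda)=0$. For $0\le t\le1$ we have $\lambda_i/(1+t\lambda_i)\le\lambda_i$. Since $\sigma_{j-1}(\lambda|i)\ge0$ and $\sum_i\lambda_i\sigma_{j-1}(\lambda|i)=j\sigma_j(\lambda)$, formula (3) gives

$$\frac{d}{dt}\,r(t\lambda)=\frac{t^{j-1}}{\prod_l(1+t\lambda_l)}\sum_i\frac{\lambda_i}{1+t\lambda_i}\,\sigma_{j-1}(\lambda|i)\le\frac{t^{j-1}\,j\,\sigma_j(\lambda)}{\prod_l(1+t\lambda_l)}=0.$$

Hence $r(\lambda)\le r(0)=0$.

ii) Let $\lambda^+$ be the list of positive parts of the $\lambda_i$. The diagonal matrices on the segment from $\lambda$ to $\lambda^+$ lie in $\Gamma_j$, so (3) gives $r(\lambda)\le r(\lambda^+)$. The variables associated with $(I+B)^{-1}$ in Definition 2.1 satisfy

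$$\mathbb P(\xi_i=1)=\frac1{1+\lambda_i^+},\qquad \mathbb P(\xi_i=0)=\frac{\lambda_i^+}{1+\lambda_i^+}.$$

Thus $r(\lambda^+)$ is the probability that at least $j=n-k$ of them vanish, which is $\beta_k((I+B)^{-1})$. If $B\succeq0$, then $\lambda=\lambda^+$ and equality holds. □

*Proof of Theorem 2.1.* The first inequality in (2) and the statement on equality follow from Definition 2.1 and Example 2.1. We prove the second inequality in three steps.

i) *The smooth periodic case.* Suppose that $0<a_i<1$ for all $i$, and let $U\in\mathcal P(A,\Lambda)$ be smooth with positive definite Hessian. We claim that

$$\operatorname{av}\beta_k(\nabla^2U)\ge\beta_k(A). \tag{4}$$

The Legendre transform $v(y)=\sup_x\big(\langle x,y\rangle-U(x)\big)$ is smooth and belongs to $\mathcal P(A^{-1},A\Lambda)$. The map $x=\nabla v(y)$ induces a diffeomorphism from $\mathbb R^n/A\Lambda$ onto $\mathbb R^n/\Lambda$, and $\nabla^2U(x)=(\nabla^2v(y))^{-1}$. Put

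$$w=v-\tfrac12\|y\|^2,\qquad B=A^{-1}-I\succeq0.$$

Then $w\in\mathcal P(B,A\Lambda)$ and $B\in\mathcal C$. Let $z$ be the function given by Lemma 1.1. Almost everywhere,

$$\Sigma(\nabla^2z)\le\det(\nabla^2v)\,\beta_k\big((\nabla^2v)^{-1}\big). \tag{5}$$

Indeed, a.e. on $\{z<w\}$ the left side is nonpositive by Lemma 2.1(i). On $\{z=w\}$ we have $\nabla^2z\in\mathcal C$ and $I+\nabla^2z=\nabla^2v$ a.e., so Lemma 2.1(ii) applies.

Now take means in (5). By Lemma 1.2 and the equality in Lemma 2.1(ii), the left side has mean $\Sigma(B)=\beta_k(A)/\det A$. By the change of variables $x=\nabla v(y)$, the right side has mean $\operatorname{av}\beta_k(\nabla^2U)/\det A$. This proves (4).

ii) *The case in which all $a_i<1$.* Extend $u$ continuously to $\overline Q$. Define the folding map

$$\rho(s)=(-1)^m(s-2m)\quad\text{for } |s-2m|\le1,\ m\in\mathbb Z,$$

and put

$$U(x)=u\big(\rho(x_1),\dots,\rho(x_n)\big)+\frac12\sum_ia_i\big(x_i^2-\rho(x_i)^2\big).$$

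Then $U\in\mathcal P(A,4\mathbb Z^n)$. On each cube of the tiling by translates of $Q$ along $2\mathbb Z^n$, the last sum is affine and the folding is an isometry. So $\operatorname{av}\beta_k(\nabla^2U)$ is the mean of $\beta_k(\nabla^2u)$ over $Q$.

We check that $U$ is convex. The function $u$ is a supremum of affine functions $c_0+\sum_ic_ix_i$ with $|c_i|\le a_i$. It is therefore enough that the functions

$$s\mapsto c_i\rho(s)+\tfrac12a_i\big(s^2-\rho(s)^2\big)$$

be convex. They are continuous, and on $[2m-1,2m+1]$ they are affine with slope $(-1)^mc_i+2ma_i$. This slope is nondecreasing in $m$, as required.

For small $\delta>0$, step i) applies to $U*\phi_\delta+\frac\delta2\|x\|^2$, with the matrix $A+\delta I$. As $\delta\to0$, the Hessians converge a.e. to $\nabla^2U$. Dominated convergence gives (2).

iii) *The general case.* Suppose that exactly $d$ of the $a_i$ are at least $1$. If $d>k$, then $\beta_k(A)=0$. Otherwise $d\le k<n$, and $\beta_k(A)=\beta_{k-d}(A')$, where a prime denotes deletion of the corresponding $d$ rows and columns.

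For $H\succeq0$, Cauchy's interlacing theorem shows that the $i$-th smallest eigenvalue of $H$ is at most that of $H'$, for $i\le n-d$. Hence $\beta_k(H)\ge\beta_{k-d}(H')$. Apply step ii) on every slice obtained by fixing the $d$ deleted variables, and integrate over those variables. □

**Corollary 2.1.** *(quasiconvexity) Let $A\succeq0$, and let $u$ be a convex function on $\mathbb R^n$ that equals $\frac12\langle Ax,x\rangle$ outside a compact set $E$. Then*

$$\int_E\beta_k(\nabla^2u)\,dx\ge|E|\,\beta_k(A).$$

*Proof.* After a rotation and a rescaling $u(x)\mapsto u(Rx)/R^2$, we may assume that $A=\operatorname{diag}(a_1,\dots,a_n)$ and $E\subset Q$. Monotonicity of $\partial_iu$ in $x_i$ gives $|\partial_iu|\le a_i$ on $Q$. Apply (2) and subtract the integral over $Q\setminus E$. □

The theorem also applies to the projection onto a nonconvex set.

**Corollary 2.2.** *Let $0<a<1$, and let $S\subset[-a,a]^n$ be a nonempty finite polyhedral complex. The proportion of points of $Q$ whose nearest point in $S$ lies on a face of dimension at most $k$ is at least $b_k(a)$. Equality holds for the cube $[-a,a]^n$ with its usual faces.*

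*Proof.* The function $u(x)=\max_{y\in S}\big(\langle x,y\rangle-\frac12\|y\|^2\big)$ is convex. Wherever it is differentiable, the nearest point is unique and equals $\nabla u(x)$. In particular $|\partial_iu|\le a$.

Consider the set of $x$ whose nearest point lies in the relative interior of a face $F$. On this set $u=\frac12\big(\|x\|^2-\operatorname{dist}(x,\operatorname{aff}F)^2\big)$. The Hessian of the right side is an orthogonal projection of rank $\dim F$, so $N=\dim F$ a.e. there. Now apply (2). The cube gives Example 2.1. □

We return to Riemann derivatives.

**Corollary 2.3.** *Let $L,G,R>0$, and let $f$ be $C^{1,1}$ on $(-R,R)^n$. Assume that $|\partial_if|\le G$, and that $\delta_2^df(x;h)\le Lh^2$ for unit vectors $d$ whenever the left side is defined. If $\varepsilon\ge G/R$, then*

$$\frac{|\{x:\ \operatorname{ind}_\varepsilon f(x)\le k\}|}{(2R)^n}\ \ge\ b_k\Big(\frac{L+G/R}{L+\varepsilon}\Big).$$

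*Proof.* On $Q$ put

$$u(x)=\frac1{L+\varepsilon}\Big(\frac L2\|x\|^2-\frac{f(Rx)}{R^2}\Big).$$

This function is continuous and midpoint convex, hence convex. Moreover $|\partial_iu|\le(L+G/R)/(L+\varepsilon)$, and $N(x)=\operatorname{ind}_\varepsilon f(Rx)$ a.e. The result follows from (2). □

**Remark 2.1.** *Theorem 2.1 is a sharp weak type estimate for each eigenvalue. If $u$ is convex on $Q$ and $|\partial_iu|\le1$, then for $t\ge1$ the $m$-th largest eigenvalue of $\nabla^2u$ is at least $t$ on a proportion of $Q$ not exceeding $1-b_{m-1}(1/t)$. For each $t$ this bound is attained.*

**Remark 2.2.** *On the matrices $0\preceq A\preceq I$, the function $\beta_k$ is a linear combination of minors, so Lemma 1.2 alone gives (4) for Hessians in this range. The difficulty lies in the eigenvalues above $1$. In Corollary 2.3 they correspond to the directions of curvature below $-\varepsilon$.*

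## 3 Optimality conditions and minimization algorithms

In this section we determine how often an algorithm can reach the set measured in Corollary 2.3. Fix $0<\varepsilon<L$, $G>0$, $0\le k\le n$ and an integer $T\ge1$. Let $\mathcal F$ be the class of differentiable functions $f:\mathbb R^n\to\mathbb R$ whose gradient is $L$-Lipschitz and satisfies $\|\nabla f\|\le G$. The problem is:

$$P)\qquad\text{given } f\in\mathcal F,\ \text{produce a point } x \text{ with } \operatorname{ind}_\varepsilon f(x)\le k.$$

For $k=0$ this is the second order necessary condition of [14], with tolerance $\varepsilon$.

We use an oracle model as in [16]. An algorithm chooses points $x^1,\dots,x^T\in\mathbb R^n$ in turn. At each point it receives the value of $f$ and of all partial derivatives, of every order, that exist there. Each point is a measurable function of the earlier answers and of a random seed. The algorithm *succeeds* if at least one of its points solves $P)$. Put

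$$p=\frac L{L+\varepsilon}.$$

**Theorem 3.1.** *(random search) Let $R\ge G/\varepsilon$. Choosing $T$ independent uniform points of $(-R,R)^n$ succeeds, for every $f\in\mathcal F$, with probability at least*

$$1-\Big(1-b_k\Big(\frac{L+G/R}{L+\varepsilon}\Big)\Big)^T.$$

*Proof.* An $L$-Lipschitz gradient gives $\delta_2^df(x;h)\le Lh^2$ for unit vectors $d$. Apply Corollary 2.3 to each point. □

**Theorem 3.2.** *(arbitrary algorithms) For every algorithm,*

$$\inf_{f\in\mathcal F\cap C^\infty}\mathbb P(\text{success on } f)\le1-\big(1-b_k(p)\big)^T.$$

*Consequently*

$$\sup_{\text{algorithms}}\ \inf_{f\in\mathcal F}\ \mathbb P(\text{success on } f)=1-\big(1-b_k(p)\big)^T.$$

*Proof.* The second assertion follows from the first and from Theorem 3.1 with $R\to\infty$.

For the first, fix $L'\in(\varepsilon,L)$ and $\eta>0$, and put $p'=L'/(L'+\varepsilon)$. We construct a random smooth $f\in\mathcal F$ on which every deterministic algorithm succeeds with probability at most

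$$1-\big(1-b_k(p')\big)^T+4\eta. \tag{6}$$

Averaging over the seed, and then letting $\eta\to0$ and $L'\to L$, gives the assertion. The function will oscillate at a randomly chosen scale, and small random affine terms will hide that scale.

i) *The random function.* Choose an integer $M$, and then $\theta,\gamma,\tau\in(0,\frac14)$, so that each of the four numbers

$$\frac{T^{T+1}}M,\qquad 2nM\theta\,T^{TM+1},\qquad 8nT\gamma,\qquad TM\big((1+\tau)^{n+1}-1\big) \tag{7}$$

is at most $\eta$. Let $g_0$ be a $1$-periodic $C^{1,1}$ function with $g_0''=-\varepsilon$ on $(0,p')$ and $g_0''=L'$ on $(p',1)$. It exists because these values have mean zero. Put $g=g_0*\phi_\gamma$.

Set $s_1=\tau/(2n)$. We shall choose positive numbers $\alpha_1,h_1,s_2,\dots,\alpha_M,h_M,s_{M+1}$, in this order, with $s_m/s_{m+1}$ an integer and

$$s_{m+1}<\gamma h_m. \tag{8}$$

Let $\zeta$ be uniform in $[0,s_1)^n$. The *cells of level $m$* are the half-open cubes of the grid $\zeta+s_m\mathbb Z^n$. Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^n$ and equal to $1$ on $[\theta,1-\theta]^n$. For a cell $C$, let $\chi_C$ be the copy of $\chi$ rescaled to $C$, and let $o_C$ be the centre of $C$.

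For $v\in\mathbb R^{n+1}$ write $v[x]=v_0+\sum_iv_ix_i$. Give each cell $C$ of level $m\le M$ a label $(v_C,\omega_C)$, uniform in $[-1,1]^{n+1}\times[0,1)^n$, and put

$$\ell_C(x)=\alpha_m\,v_C[x-o_C],\qquad g_C(x)=h_m^2\sum_ig\Big(\frac{x_i}{h_m}+\omega_{C,i}\Big).$$

Let $J$ be uniform in $\{1,\dots,M\}$. All these random choices are independent. Define the smooth function

$$f=\sum_{m=1}^M\ \sum_{C\text{ of level }m}\chi_C\,\ell_C\ +\sum_{C\text{ of level }J}\chi_C\,g_C .$$

Cells of one level are disjoint. For fixed $s_m$, the part of level $m$ in the first sum therefore tends uniformly to zero in $C^2$ as $\alpha_m\to0$. As $h_m\to0$, both $g_C$ and $\nabla g_C$ tend uniformly to zero, while $\|\nabla^2g_C\|\le L'$. Hence we can choose the parameters successively so that, for every outcome, $\|\nabla f\|\le G$ and $\|\nabla^2f\|\le L$, and so that

$$|g_C|\le\tfrac12\tau\alpha_m,\qquad\|\nabla g_C\|\le\tfrac12\tau\alpha_m\qquad\text{for } C\text{ of level }m. \tag{9}$$

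In particular $f\in\mathcal F$.

ii) *An ideal run.* Fix a deterministic algorithm. Let $W$ be a family of independent variables $v_{t,m}$ and $D_t$, for $t\le T$ and $m\le M$, independent also of $(\zeta,J)$. Each $v_{t,m}$ is uniform in $[-1,1]^{n+1}$. Each $D_t$ is a diagonal matrix whose entries are independent, equal to $-\varepsilon$ with probability $p'$ and to $L'$ otherwise.

Let $\pi(t,m)$ be the least $l\le t$ such that $x^l$ and $x^t$ lie in the same cell of level $m$. In the ideal run, the answer at $x^t$ is computed from the quadratic polynomial

$$q_t(x)=\sum_{m=1}^M\alpha_m\,v_{\pi(t,m),m}\big[x-x^{\pi(t,m)}\big]+\frac12\big\langle D_l(x-x^l),x-x^l\big\rangle,\qquad l=\pi(t,J). \tag{10}$$

We bound the probabilities of two events in this run.

Let $E_1$ be the event that, for some $t\le T$ and $m\le M$, the point $x^t$ is within distance $\theta s_m$ of the boundary of its cell of level $m$. Condition on $(W,J)$. Through (10), each possible table $(\pi(t,m))_{t\le T,\,m\le M}$ determines the whole run without reference to $\zeta$. There are at most $T^{TM}$ tables. So all queries lie in a set of at most $T^{TM+1}$ points that does not depend on $\zeta$. A fixed point is too close to a boundary with probability at most $2nM\theta$. By (7), $\mathbb P(E_1)\le\eta$.

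Let $E_2$ be the event that $\pi(t,J)\ne\pi(t,J+1)$ for some $t$. Condition on $(W,\zeta)$. For each sequence $(l_t)_{t\le T}$ with $1\le l_t\le t$, consider the run obtained by taking $l=l_t$ in the last term of (10). There are at most $T^T$ such runs, none depends on $J$, and the ideal run is one of them.

In each of these runs, the cells of levels $1,\dots,M+1$ induce successively finer partitions of the $T$ queries. The partition therefore changes at no more than $T-1$ levels. Thus $E_2$ can occur for at most $T^{T+1}$ values of $J$, and $\mathbb P(E_2)\le\eta$ by (7).

iii) *Comparison with the true run.* Run the algorithm on $f$. The answer at a point depends only on $\zeta$, $J$ and the labels of the cells containing that point. So when $x^t$ is the first query in a cell $C$ of level $m\le M$, the label of $C$ is still uniform and independent of the past.

At such a first visit, write the first order Taylor polynomial at $x^t$ of $\ell_C$ (if $m\ne J$), or of $\ell_C+g_C$ (if $m=J$), as $\alpha_m\,v'[x-x^t]$. For fixed $\omega_C$, the map $v_C\mapsto v'$ is affine and preserves volume. By (9), it moves each coordinate by at most $ns_1+\tau/2=\tau$. Conditionally on the past and on $\omega_C$, the law of $v'$ is therefore within total variation distance $(1+\tau)^{n+1}-1$ of the uniform law on $[-1,1]^{n+1}$. Choose a uniform variable $v_{t,m}$ by a maximal coupling with $v'$ under this conditioning.

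If $m=J$, the phases $x^t_i/h_J+\omega_{C,i}$ are independent and uniform modulo $1$. In this case let $D_t$ be the diagonal matrix of the values of $g_0''$ at these phases.

Draw independently all variables of index $t$ that have not been defined in this way. Given $(\zeta,J)$ and the past, the variables of index $t$ have exactly the joint law prescribed in step ii). Hence the resulting family $W$ has the required law and is independent of $(\zeta,J)$. We use this $W$ in the ideal run.

Let $E_3$ be the event that one of the couplings gives $v_{t,m}\ne v'$. Let $E_4$ be the event that one of the above phases is within $2\gamma$ of $\{0,p'\}+\mathbb Z$. By (7), each of these events has probability at most $\eta$.

Suppose that none of $E_1,\dots,E_4$ occurs, and that the two runs have the same queries $x^1,\dots,x^t$. Since $E_1$ does not occur, the cutoffs of the cells of levels $1,\dots,M$ containing $x^t$ equal $1$ near $x^t$.

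Let $C$ be the cell of level $J$ containing $x^t$, and let $l=\pi(t,J)$. Since $E_4$ does not occur, $g_C$ is a quadratic polynomial with Hessian $D_l$ on the set $\{\|x-x^l\|_\infty<\gamma h_J\}$. Since $E_2$ does not occur, $x^t$ and $x^l$ share a cell of level $J+1$, so $x^t$ belongs to this set by (8). Finally, since $E_3$ does not occur, the affine terms agree with those in (10). Thus $f=q_t$ near $x^t$.

By induction the two runs coincide, and every $\nabla^2f(x^t)$ is one of $D_1,\dots,D_T$. Success then requires that one of these independent matrices have at most $k$ entries equal to $-\varepsilon$. That event has probability $1-(1-b_k(p'))^T$, which proves (6). □

**Remark 3.1.** *The number of evaluations needed for a worst-case success probability of $\frac12$ is, up to absolute constant factors, $1/b_k(p)$. For $k=0$ this equals $(1+L/\varepsilon)^n$. For fixed $n,k$ and $\varepsilon/L\to0$ it is asymptotic to $\binom nk^{-1}(L/\varepsilon)^{n-k}$.*

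**Remark 3.2.** *For fixed $\varepsilon/L$ there is a sharp threshold in high dimension. Let $k=\lfloor\kappa n\rfloor$ and $n\to\infty$. If $p<\kappa\le1$, one random point of a sufficiently large cube succeeds with probability tending to $1$. If $0<\kappa<p$, the number of evaluations needed is*

$$\exp\Big(n\Big(\kappa\log\frac\kappa p+(1-\kappa)\log\frac{1-\kappa}{1-p}\Big)+o(n)\Big).$$

**Remark 3.3.** *Problem $P)$ concerns only the second order condition, at points reached in finitely many steps. Since $G$ is arbitrary, Theorem 3.2 applies even when every point is almost stationary. Its functions have very large third derivatives, depending on $T$. The theorem therefore leaves room for faster methods when the Hessian has a given Lipschitz constant, as in [17], or when the condition is relaxed, as in [7] and [15].*
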